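\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\mise}[1]{\mathrm{MISE}\big[#1\big]}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Convolution-closed kernels for directional and directional-linear data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothing kernels on the $q$-sphere that are closed under convolution, as the normal kernel is on the line, are determined. Up to scale there is exactly one, $L(r)=(1+r)^{-(q+1)/2}$, which generates the Poisson densities. The conclusion persists for signed kernels and when closure is only required up to an error $o(h^2)$ as the bandwidth $h$ tends to zero, whereas the von Mises kernel attains $\mathcal{O}(h^2)$. For directional-linear data, the closed kernels are the products of the Poisson kernel and a symmetric stable density. No other distance or compact connected sample space gives a new example: if such a space carries a closed continuous nonnegative kernel, then it is a sphere, the distance is a power of the chordal one and the kernel is the Poisson kernel. Elementary expressions for the Mean Integrated Squared Error (MISE) are derived, together with the loss in convergence rate that closure entails.
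\end{abstract}

\section{Introduction}

Exact risk calculations are a standard way of studying kernel density estimators in finite samples. The usual reference is \cite{Marron1992}, who wrote the MISE of the normal kernel estimator at a normal mixture as a finite sum of normal densities. Their formula rests on one fact: smoothing twice with the normal kernel is the same as smoothing once with another bandwidth. On the line, the symmetric densities with this property are the stable ones.

For directional data, kernel estimators were introduced by \cite{Hall1987} and \cite{Bai1988}. \cite{GCG2013} extended them to directional-linear data and computed the exact MISE for the von Mises kernel and von Mises mixtures, on which \cite{GP2013} later based a bandwidth selector. These expressions contain integrals over the sphere that are evaluated numerically, a complication that their authors attribute to the way von Mises densities convolve. Indeed, the von Mises family is only approximately closed under convolution \citep{Mardia2000}, and \citet[Theorem 16]{Baringhaus2023} showed that it is not the family of marginals of a homogeneous Markov process. The heat kernels do form a semigroup, but they are not obtained by rescaling one function. The Poisson densities \citep{McCullagh1989}, which are the wrapped Cauchy densities on the circle, form another classical semigroup, and \cite{Tsuruta2017} studied them as circular kernels. From a geometric viewpoint, \cite{Carron2019} proved that a metric measure space with exactly the Euclidean or the spherical heat kernel is a Euclidean space or a sphere. In all these works the kernel is given beforehand.

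The purpose of this work is to find all the kernels that are closed under convolution, a question that does not seem to have been posed for directional data. A sphere is nearly flat at the scale of a small bandwidth, so one might expect a solution for each stable index. It is shown that curvature removes all of them except the Cauchy index, and that it does so at order $h^2$. In particular, there is no directional analogue of the normal kernel. The directional-linear solutions are obtained next, without assuming a product form. Finally, the problem is solved when the sample space, the distance and the kernel are all unknown. Among compact connected spaces, the existence of a closed kernel turns out to characterize the spheres.

The exposition proceeds in the following order. Section \ref{sec:back} recalls the estimators and defines closure. Section \ref{sec:main} states the three classification theorems. Their consequences for the MISE are the subject of Section \ref{sec:mise}, and Section \ref{sec:concl} contains some closing remarks. Technical lemmas and all the proofs are collected in the Appendix.

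\section{Background on kernel estimators and their convolutions}
\label{sec:back}

\subsection{Kernels for directional data}

Let $\Omega_q$ be the unit sphere of $\R^{q+1}$, $q\geq1$, and let $\omega_q$ denote both its surface measure and its area. Given a sample $\bX_1,\ldots,\bX_n$, a kernel $L$ and a bandwidth $h>0$, the estimator of \cite{Bai1988} is
\[
\hat f_h(\bx)=\frac1n\sum_{i=1}^nL_h(\bx,\bX_i),\qquad L_h(\bx,\by)=c_{h,q}(L)\,L\Big(\frac{1-\bx^T\by}{h^2}\Big),
\]
where $c_{h,q}(L)$ makes $L_h(\cdot,\by)$ integrate to one. Only bandwidths for which this normalization is possible are considered. The norms $\|L_h\|_p$ are taken in $\bx$ and do not depend on $\by$. Convolution is defined by
\[
(L_{h_1}*L_{h_2})(\bx,\by)=\int_{\Omega_q}L_{h_1}(\bx,\bw)L_{h_2}(\bw,\by)\,\omega_q(d\bw).
\]
The kernel $L$ is called \emph{closed} if for all $h_1,h_2$ there is an $h_3$ such that $L_{h_1}*L_{h_2}=L_{h_3}$. Equalities between measurable functions are understood almost everywhere. For a mixture $\sum_jp_jL_{h_j}(\cdot,\bmu_j)$, the terms of the MISE are convolutions of two, three or four kernels. Closure is precisely the requirement that each of them be again a value of the kernel, as in the formula of \cite{Marron1992}.

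Some standard facts on spherical harmonics will be used (see \citealp[Chapters 1 and 2]{Dai2013}). Let $d_l$ be the dimension of the space of harmonics of degree $l$, so that $\sum_{l\leq N}d_l$ is of exact order $N^q$. Let $G_l$ be the corresponding Gegenbauer polynomial (Chebyshev if $q=1$), normalized by $G_l(1)=1$. On $[-1,1]$, $|G_l|\leq1$ and hence, by Markov's inequality, $1-G_l(t)\leq l^2(1-t)$. Smoothing with $L_h$ multiplies the harmonics of degree $l$ by
\begin{align}
a_l(h)=\int_{\Omega_q}L_h(\bx,\by)G_l(\bx^T\by)\,\omega_q(d\bx),\qquad\text{and}\qquad \omega_q\|L_h\|_2^2=\sum_{l=0}^\infty d_la_l(h)^2.\label{eq:pars}
\end{align}
Thus convolution multiplies coefficients. The Poisson density with parameter $\rho\in[0,1)$ is
\begin{align}
P(t;\rho)=\frac{1-\rho^2}{\omega_q(1+\rho^2-2\rho t)^{\frac{q+1}2}}=\frac1{\omega_q}\sum_{l=0}^\infty d_l\rho^lG_l(t),\qquad t=\bx^T\by.\label{eq:poisson}
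\end{align}
Since $1+\rho^2-2\rho t=(1-\rho)^2+2\rho(1-t)$, the \emph{Poisson kernel} $L(r)=(1+r)^{-\frac{q+1}2}$ gives
\begin{align}
L_h(\bx,\by)=P\big(\bx^T\by;\rho(h)\big),\qquad \rho(h)=1+h^2-h\sqrt{2+h^2},\label{eq:rho}
\end{align}
where $\rho(h)$ solves $(1-\rho)^2=2\rho h^2$. Then $a_l(h)=\rho(h)^l$ and the kernel is closed, with $\rho(h_3)=\rho(h_1)\rho(h_2)$.

\subsection{Kernels for directional-linear data}

For a sample $(\bX_i,Z_i)$ in $\Omega_q\times\R$, the estimator of \cite{GCG2013} is
\[
\hat f_{h,g}(\bx,z)=\frac1n\sum_{i=1}^nLK_{h,g}\big((\bx,z),(\bX_i,Z_i)\big),
\]
with
\[
LK_{h,g}\big((\bx,z),(\by,t)\big)=\frac{c_{h,q}(L)}{g}LK\Big(\frac{1-\bx^T\by}{h^2},\frac{z-t}g\Big).
\]
Here $LK$ is a function of two variables, not necessarily a product, and $L(r)=\int_\R LK(r,v)\,dv$. Convolution is now taken over $\Omega_q\times\R$, and $LK$ is closed if each $LK_{h_1,g_1}*LK_{h_2,g_2}$ equals some $LK_{h_3,g_3}$.

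\section{Main results}
\label{sec:main}

The first two theorems require the following conditions:
\begin{description}
\item[D.] $L:[0,\infty)\to\R$ is bounded and measurable, and $L(r)r^{\frac q2-1}$ is integrable with positive integral. If $q=1$, then $|L|^p$ is also integrable for some $p\in(1,2)$.
\item[DL.] $LK:[0,\infty)\times\R\to[0,\infty)$ is measurable and even in its second argument, and its marginal $L$ satisfies \textbf{D}.
\end{description}
Condition \textbf{D} holds for all the directional kernels admitted by \cite{GCG2013}, which are nonnegative and have finite moments of every order. It also allows for heavy tails and for the negative values of higher order kernels.

\begin{theo}
\label{th:dir}
Under condition \textbf{D}, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $L$ is closed.
\item[(b)] For every $\theta>0$ there are bandwidths $h'=h'(h)$ such that, as $h\to0$,
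\[
h'\to0\qquad\text{and}\qquad\|L_h*L_{\theta h}-L_{h'}\|_1=o(h^2).
\]
\item[(c)] $L(r)=C(1+cr)^{-\frac{q+1}2}$ for some constants $C,c>0$.
\end{enumerate}
\end{theo}

Statement (b) involves only small bandwidths, which are the relevant ones in estimation. The order $h^2$ in it is sharp, as shown by the next quantitative form of the usual approximation for von Mises convolutions.

\begin{prop}
\label{prop:vm}
If $L(r)=e^{-r}$, $\theta>0$ and $h'=h\sqrt{1+\theta^2}$, then $\|L_h*L_{\theta h}-L_{h'}\|_1=\mathcal{O}(h^2)$.
\end{prop}

The role of curvature in Theorem \ref{th:dir} can be described briefly. At first order, (b) forces $a_l(h)$ to be close to $e^{-s^\alpha}$ for some $\alpha>0$, where $s=\big(l+\frac{q-1}2\big)h$. The next term of $2\log a_l(h)-\log a_l(h')$ is $\frac14\alpha^3h^2(s^{2\alpha-2}-s^{3\alpha-2})$. The normalizing constant can only absorb a constant, and the choice of $h'$ can only absorb a multiple of $s^\alpha$. The exponents match exactly when $\alpha=1$.

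\begin{theo}
\label{th:dirlin}
Under condition \textbf{DL}, the kernel $LK$ is closed if and only if
\[
LK(r,v)=C(1+cr)^{-\frac{q+1}2}K(v),
\]
where $C,c>0$ and $K$ is a symmetric stable density. In particular, if the linear marginal has finite variance, then $K$ is normal.
\end{theo}

One may suspect that these results are caused by the use of $1-\bx^T\by$ as a measure of separation, and that another distance or another sample space would behave better. To examine this, consider a general setting:
\begin{description}
\item[M1.] $\X$ is a compact connected metrizable space with more than one point, $\mu$ is a Borel probability measure with support $\X$, and $\delta:\X\times\X\to[0,\infty)$ is continuous, symmetric and vanishes exactly on the diagonal.
\item[M2.] $L:[0,\infty)\to[0,\infty)$ is continuous, $L(0)=1$, and the estimator $n^{-1}\sum_iL_h(\cdot,X_i)$ built from
\[
L_h(x,y)=\frac{L(\delta(x,y)/h^2)}{\int_\X L(\delta(w,y)/h^2)\,\mu(dw)}
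\]
is asymptotically unbiased. That is, $\int_\X L_h(\cdot,y)f(y)\,\mu(dy)\to f$ in $\mathcal{L}_2(\mu)$ as $h\to0$, for every continuous $f$.
\end{description}
Convolution is taken with respect to $\mu$ and closure is defined as before. No smooth structure, homogeneity, finite dimension or triangle inequality is assumed.

\begin{theo}
\label{th:gen}
Under conditions \textbf{M1}--\textbf{M2}, $L$ is closed if and only if there are an integer $q\geq1$, constants $C,c,\gamma>0$ and a homeomorphism $\Phi:\X\to\Omega_q$ that carries $\mu$ to the uniform distribution, such that
\[
\delta(x,y)^\gamma=C\big(1-\Phi(x)^T\Phi(y)\big),\qquad L(r)=(1+cr^\gamma)^{-\frac{q+1}2}.
\]
\end{theo}

The exponent $\gamma$ only relabels the bandwidths, so the estimator is always the Poisson one. Consequently, no choice of distance yields a closed kernel of this type on an interval, on a torus of dimension at least two, on the rotation group $SO(3)$, or for axial data with $q\geq2$. Nor is there one on $\Omega_q$ with the uniform measure and the geodesic distance $\vartheta$: the increasing functions $\vartheta^\gamma$ and $C(1-\cos\vartheta)$ would have the same distribution, and hence would coincide.

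\begin{rem}
Neither topological assumption can be dropped. The normal kernel is closed on $\R^q$. The kernel of \cite{Aitchison1976}, which is $L(r)=e^{-r}$ with the Hamming distance, is closed on $\{0,1\}^q$.
\end{rem}

\section{Exact MISE and rates of convergence}
\label{sec:mise}

Let $\phi_\sigma$ be the centred normal density with variance $\sigma^2$. By Theorem \ref{th:dirlin}, the natural counterparts of the normal mixtures are
\begin{align}
f(\bx,z)=\sum_{j=1}^Jp_jP(\bx^T\bmu_j;\rho_j)\,\phi_{\sigma_j}(z-m_j),\qquad \sum_{j=1}^Jp_j=1,\quad p_j\geq0.\label{eq:mix}
\end{align}
With no additional effort, the Poisson kernel can be treated together with its derivatives. These are proportional to
\[
L^{[k]}(r)=(1+r)^{-\frac{q+1}2-k},\qquad k=0,1,2,\ldots,
\]
and generate densities in the family of \cite{Jones2005}. Write $\rho=\rho(h)=e^{-s}$ and define
\[
Q(l)=e^{sl}\frac{b_l}{b_0},\qquad b_l=\Big(\frac1{\sinh s}\frac d{ds}\Big)^k\frac{e^{-s(l+\frac{q-1}2)}}{\sinh s}.
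\]
This is a polynomial of degree $k$ in $l$. It equals $1$ for $k=0$, and $1+l/\big(\frac{q-1}2+\coth s\big)$ for $k=1$. Therefore, the functions $P_a(t;\varrho)=Q\big(\varrho\frac{\partial}{\partial\varrho}\big)^aP(t;\varrho)$, $a=0,1,2$, are elementary.

\begin{prop}
\label{prop:mise}
For the mixture (\ref{eq:mix}) and the kernel $LK(r,v)=L^{[k]}(r)\phi_1(v)$,
\[
\mise{\hat f_{h,g}}=\frac{P_2(1;\rho^2)}{2\pi^{\frac12}gn}+\mathbf p^T\big[(1-n^{-1})\mathbf M_2-2\mathbf M_1+\mathbf M_0\big]\mathbf p,
\]
where $\mathbf p=(p_1,\ldots,p_J)^T$ and $\mathbf M_a$ has entries
$P_a\big(\bmu_i^T\bmu_j;\rho^a\rho_i\rho_j\big)\,\phi_{(ag^2+\sigma_i^2+\sigma_j^2)^{1/2}}(m_i-m_j)$.
\end{prop}

For $k=0$, $P_a=P$ and the formula has exactly the form obtained by \cite{Marron1992}. For any $k$, the smoothed bootstrap MISE with a Poisson-normal pilot of bandwidths $(h_P,g_P)$ is the case $J=n$, $p_j=1/n$, $\bmu_j=\bX_j$, $m_j=Z_j$, $\rho_j=\rho(h_P)$ and $\sigma_j=g_P$.

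On the circle, the wrapped Cauchy kernel is known to give the slow rate $n^{-2/3}$ \citep{Tsuruta2017}. The classification shows that a loss of this kind is inseparable from closure.

\begin{coro}
\label{cor:rate}
Let $f$ be a square integrable density on $\Omega_q\times\R$ that is not a function of $z$ alone. Every closed kernel satisfying \textbf{DL} has
\[
\liminf_{n\to\infty}\,n^{\frac4{2q+5}}\inf_{h,g}\mise{\hat f_{h,g}}>0.
\]
If $f$ has square integrable derivatives up to order two, this rate is attained by $L^{[0]}(r)\phi_1(v)$, whereas $L^{[k]}(r)\phi_1(v)$ attains the usual rate $n^{-\frac4{q+5}}$ for every $k\geq1$.
\end{coro}

\section{Conclusions}
\label{sec:concl}

On the line, the normal kernel is both closed and of second order. On spheres and cylinders these two properties are incompatible, since the only closed directional kernel is the Poisson kernel. On other compact connected spaces, closure is impossible altogether for continuous nonnegative kernels.

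For practical purposes, the kernels $L^{[k]}$ with $k\geq1$ offer a compromise. They are not closed, but they combine the usual rate with a MISE that needs no numerical integration, and $L^{[k]}(r/k)$ tends to the von Mises kernel as $k\to\infty$.

Two problems are left open. One is to describe all the kernels whose convolutions are finite linear combinations of finitely many rescaled functions. The other is to obtain a small bandwidth version of Theorem \ref{th:gen}.

\appendix

\section{Technical lemmas}

Lemmas \ref{lem:flat}--\ref{lem:second} concern small bandwidths on the sphere. Lemmas \ref{lem:semi}--\ref{lem:beta} recover the structure of a general space from a closed kernel, and Lemma \ref{lem:known} quotes two results from approximation theory. The proofs are in Appendix \ref{app:lem}.

For $h\geq0$, let $\pi_h(r)=\omega_{q-1}L(r)r^{\frac q2-1}(2-h^2r)^{\frac q2-1}$ if $h^2r<2$, and $\pi_h(r)=0$ otherwise, with $\omega_0=2$. For $h>0$, the change of variable $r=(1-\bx^T\by)/h^2$ gives
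\begin{align}
c_{h,q}(L)^{-1}=h^q\int_0^\infty\pi_h(r)\,dr,\qquad a_l(h)=\frac{\int_0^\infty G_l(1-h^2r)\pi_h(r)\,dr}{\int_0^\infty\pi_h(r)\,dr}.\label{eq:pi}
\end{align}
The function $K_L(\bv)=L(\|\bv\|^2/2)/\int_0^\infty\pi_0(r)\,dr$ has integral one on $\R^q$. Its Fourier transform is written $\varphi(\|\bxi\|)=\int e^{i\bxi^T\bv}K_L(\bv)\,d\bv$.

\begin{lem}
\label{lem:flat}
Under condition \textbf{D}, as $h\to0$, $\pi_h\to\pi_0$ in $\mathcal{L}_1$, $\|L_h\|_1=\mathcal{O}(1)$ and $\|L_h\|_2^2=\mathcal{O}(h^{-q})$. Moreover, $a_l(h)-\varphi(lh)\to0$ uniformly for bounded $lh$.
\end{lem}

\begin{lem}
\label{lem:stable}
Let $\varphi:[0,\infty)\to\R$ be continuous, with $\varphi(0)=1$ and $\varphi(\infty)=0$. Suppose that for each $\theta>0$ there is a $\tau>0$ such that $\varphi(s)\varphi(\theta s)=\varphi(\tau s)$ for all $s$. Then $\varphi(s)=e^{-cs^\alpha}$ for some $c,\alpha>0$.
\end{lem}

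\begin{lem}
\label{lem:second}
Assume \textbf{D} and $\varphi(s)=e^{-s^\alpha}$, with $\alpha>0$. Put $B=l+\frac{q-1}2$ and $s=Bh$. There is a function $b(h)$, not depending on $l$, such that
\[
\log a_l(h)=b(h)-s^\alpha+\frac{(\alpha^3-\alpha)s^\alpha-3\alpha^3s^{2\alpha}+\alpha^3s^{3\alpha}}{24B^2}+\mathcal{O}(h^3)
\]
as $h\to0$, uniformly for $s$ in compact subsets of $(0,\infty)$.
\end{lem}

In the next three lemmas, \textbf{M1}--\textbf{M2} hold and $L$ is closed. By connectedness, the range of $\delta$ is an interval $[0,u^*]$.

\begin{lem}
\label{lem:semi}
There are numbers $0=\lambda_0<\lambda_1=1<\lambda_2<\cdots\to\infty$, continuous functions $z_0=1,z_1,z_2,\ldots$ on $[0,u^*]$ and an increasing homeomorphism $\kappa:(0,1)\to(0,\infty)$ with the following properties. The functions $z_j(\delta(x,y))$ are the kernels of orthogonal projections $E_j$ in $\mathcal{L}_2(\mu)$, of finite ranks $N_j\geq1$, which are mutually orthogonal and add up to the identity. Also, $|z_j|\leq z_j(0)=N_j$ and, for $0<\rho<1$ and $0\leq u\leq u^*$,
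\begin{align}
\sum_{j=0}^\infty\rho^{\lambda_j}z_j(u)=A(\rho)L(\kappa(\rho)u),\qquad A(\rho)=\sum_{j=0}^\infty N_j\rho^{\lambda_j}<\infty.\label{eq:gen}
\end{align}
\end{lem}

Two consequences of (\ref{eq:gen}) will be used repeatedly. First, uniformly in $u$,
\begin{align}
\lim_{\rho\to0}\frac{1-L(\kappa(\rho)u)}{\rho}=\psi(u),\qquad \psi(u)=N_1-z_1(u).\label{eq:first}
\end{align}
The function $\psi$ is not identically zero, because $E_1$ annihilates the constants. Second, for $v\in(0,1]$ define $\rho_v\leq\rho$ by $\kappa(\rho_v)=v\kappa(\rho)$. Then
\begin{align}
\frac1{A(\rho)}\sum_{j=0}^\infty\rho^{\lambda_j}z_j(vu)=\frac1{A(\rho_v)}\sum_{j=0}^\infty\rho_v^{\lambda_j}z_j(u).\label{eq:dil}
\end{align}

\begin{lem}
\label{lem:poly}
For some $\gamma>0$, the following holds after replacing $\delta$ by a multiple of $\delta^\gamma$ and $L(r)$ by $L(r^{1/\gamma})$, which only relabels the bandwidths. The space $\X$ is homeomorphic to a subset of $\Omega_q$, with $q=N_1-1\geq1$, in such a way that $\delta(\bx,\by)=1-\bx^T\by$. Furthermore, $z_1(u)=N_1(1-u)$, $\lambda_j=j$, and $z_j$ is a polynomial of degree $j$.
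\end{lem}

\begin{lem}
\label{lem:beta}
With the normalization of Lemma \ref{lem:poly}, the distribution of $\delta/u^*$ under $\mu\otimes\mu$ is $\mathrm{Beta}(a,b)$ for some $0<b\leq a$, and $u^*=(a+b)/a$.
\end{lem}

\begin{lem}[Known results]
\label{lem:known}
\mbox{}
\begin{enumerate}
\item[(i)] (M\"untz's theorem; \citealp[Section 4.2]{Borwein1995}.) Let $0=\lambda_0<\lambda_1<\cdots\to\infty$. If $\sum_{j\geq1}\lambda_j^{-1}=\infty$, the powers $u^{\lambda_j}$ span a dense subspace of $\mathcal{C}[0,u^*]$. Otherwise, none of them lies in the closed span of the others.
\item[(ii)] (\citealp{Micchelli1986}.) Let $\lambda>0$ be a noninteger and let $\bx_1,\ldots,\bx_N$ be distinct points of $\R^{q+1}$. Then $(-1)^{\lceil\lambda\rceil}\sum_{i,j}c_ic_j\|\bx_i-\bx_j\|^{2\lambda}>0$ for every nonzero $(c_i)$ such that $\sum_ic_ip(\bx_i)=0$ for all polynomials $p$ of degree less than $\lceil\lambda\rceil$.
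\end{enumerate}
\end{lem}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:dir}]
That (c) implies (a) follows from (\ref{eq:poisson}) and (\ref{eq:rho}).

Assume (a). For a fixed small $h$, the convolution $L_h*L_h$ is continuous and positive on the diagonal, and it is a multiple of a rescaling of $L$. Hence $|L|$ is bounded away from zero almost everywhere on some interval $[0,r_0]$. As $L$ is bounded, for each $\varepsilon>0$ there is a $C_\varepsilon$ such that $\|L_{h'}\|_\infty\leq C_\varepsilon\|L_{h'}\|_1$ whenever $h'\geq\varepsilon$.

Now take $h'$ with $L_{h'}=L_h*L_{\theta h}$ and let $h\to0$. By Lemma \ref{lem:flat}, $\|L_{h'}\|_1=\mathcal{O}(1)$ and $a_l(h')\to1$ for every $l$. Thus $\|L_{h'}\|_2\to\infty$ by (\ref{eq:pars}). This forces $h'\to0$ and proves (b).

Assume (b). Since $|G_l|\leq1$,
\begin{align}
\sup_l|a_l(h)a_l(\theta h)-a_l(h')|=o(h^2).\label{eq:coef}
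\end{align}
By Lemma \ref{lem:flat}, there is an $\varepsilon>0$ such that $a_l(h')\geq\frac12$ for all $l\leq\varepsilon/h$ and all small $h$. By (\ref{eq:pars}), $\|L_{h'}\|_2^2$ is then at least a positive multiple of $h^{-q}$. It is also $\mathcal{O}(h'^{-q})$, so $h'=\mathcal{O}(h)$.

Let $\tau$ be any limit point of $h'/h$. Letting $lh\to s$ in (\ref{eq:coef}) gives $\varphi(s)\varphi(\theta s)=\varphi(\tau s)$, and $\tau>0$ because $\varphi$ vanishes at infinity. By Lemma \ref{lem:stable}, $\varphi(s)=e^{-cs^\alpha}$. Rescaling the argument of $L$ does not affect (b), so it may be assumed that $c=1$.

Take $\theta=1$. The previous identity shows that $m=(h'/h)^\alpha\to2$. Let $s=\big(l+\frac{q-1}2\big)h$ stay in a compact subset of $(0,\infty)$. The coefficients are then bounded away from zero, and (\ref{eq:coef}) gives $2\log a_l(h)-\log a_l(h')=o(h^2)$. Passing from $h$ to $h'$ in Lemma \ref{lem:second} leaves $B$ unchanged and multiplies $s^\alpha$ by $m$. Since $2-m\to0$, $2-m^2\to-2$ and $2-m^3\to-6$, it follows that
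\begin{align}
2b(h)-b(h')+(m-2)s^\alpha+\frac{\alpha^3h^2}4\big(s^{2\alpha-2}-s^{3\alpha-2}\big)=o(h^2).\label{eq:key}
\end{align}

Fix $s_1,s_2,s_3>0$ and use (\ref{eq:key}) for three degrees whose values of $s$ tend to these numbers. The determinant with rows $(1,s^\alpha,s^{2\alpha-2}-s^{3\alpha-2})$ is $o(1)$, because its third column differs by $o(1)$ from a combination of the first two. It therefore vanishes at $(s_1,s_2,s_3)$. As the three points are arbitrary, $s^{2\alpha-2}-s^{3\alpha-2}$ is a linear combination of $1$ and $s^\alpha$. Distinct powers are linearly independent, so $2\alpha-2=0$ and $3\alpha-2=\alpha$.

Thus $\varphi(s)=e^{-s}$ and $K_L$ is the Cauchy density, which is proportional to $(1+\|\bv\|^2)^{-\frac{q+1}2}$. This is (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:vm}]
Put $\kappa_1=h^{-2}$, $\kappa_2=(\theta h)^{-2}$, $R_0=\kappa_1+\kappa_2$ and $\kappa=\kappa_1\kappa_2/R_0=h'^{-2}$, so that $\kappa\leq R_0/4$. With $u=1-\bx^T\by$, the convolution is proportional to $F(R)$, where
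\[
F(R)=\int_{\Omega_q}e^{Rw_1}\,\omega_q(d\bw),\qquad R=\|\kappa_1\bx+\kappa_2\by\|=R_0(1-2\kappa u/R_0)^{\frac12}.
\]
The function $F$ is increasing, and $F(R)=(2\pi/R)^{\frac q2}e^R(1+\mathcal{O}(R^{-1}))$. For $u\leq1$, $0\leq R_0-\kappa u-R\leq\kappa u^2$, and therefore
\[
F(R)/F(R_0)=e^{-\kappa u}\big(1+\mathcal{O}(\kappa u^2+u+\kappa^{-1})\big).
\]
For $u>1$, monotonicity shows that both $F(R)/F(R_0)$ and $e^{-\kappa u}$ are $\mathcal{O}(\kappa e^{-\kappa})$. The integral of $u^je^{-\kappa u}$ over $\Omega_q$ is of exact order $\kappa^{-j-\frac q2}$. Hence the $\mathcal{L}_1$ distance between $F(R)/F(R_0)$ and $e^{-\kappa u}$ is $\mathcal{O}(\kappa^{-1})$ times the integral of the latter. Normalizing both functions gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dirlin}]
A product of closed kernels is closed. Conversely, let $LK$ be closed. Integrating out the linear variable shows that $L$ is closed. By Theorem \ref{th:dir} and a rescaling, it may be assumed that $L$ is the Poisson kernel.

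Write $LK(r,v)=L(r)K_r(v)$, where $K_r$ is a symmetric density with characteristic function $\chi_r$. The densities $\bar\pi_h=\pi_h/\int\pi_h$ depend continuously on $h\in[0,\infty)$ in $\mathcal{L}_1$, by Lemma \ref{lem:flat} at $h=0$ and by Scheff\'e's lemma elsewhere. Hence
\[
a_l(h,\eta)=\int_0^\infty G_l(1-h^2r)\chi_r(\eta)\bar\pi_h(r)\,dr
\]
is continuous on $[0,\infty)\times\R$. By the Riemann--Lebesgue lemma and the same $\mathcal{L}_1$ continuity, it tends to zero as $|\eta|\to\infty$, locally uniformly in $h$. Moreover, $a_l(h,0)=\rho(h)^l$ and $a_l(0,\eta)=\chi(\eta)$, where $\chi$ is the characteristic function of the density $K=\int K_r\bar\pi_0(r)\,dr$.

The integral of $LK_{h,g}$ against $G_l(\bx^T\by)e^{i\eta(z-t)}$ is $a_l(h,g\eta)$, so closure gives
\begin{align}
a_l(h_1,g_1\eta)\,a_l(h_2,g_2\eta)=a_l(h_3,g_3\eta)\quad\text{for all }l\text{ and }\eta.\label{eq:cyl}
\end{align}
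Fix $g_1=1$ and $h_2=h$, and let $h_1=g_2\to0$. The case $\eta=0$ shows that $h_3\to h$. Along a subsequence, $g_3\to g\in[0,\infty]$. Taking $l=0$, the value $g=0$ would imply $\chi\equiv1$, and $g=\infty$ would imply that $\chi$ vanishes away from the origin. Both are impossible. Passing to the limit in (\ref{eq:cyl}) then gives $a_l(h,\eta)=\chi(\eta/g)a_l(h,0)$ for all $l$ and $\eta$.

This means that $(\chi_r(\eta)-\chi(\eta/g))\bar\pi_h(r)$ is orthogonal to all polynomials in $r$ on $[0,2h^{-2}]$, so it vanishes almost everywhere. Using rational values of $\eta$, $K_r$ is one and the same density for almost all $r<2h^{-2}$. Since $h$ is arbitrary, $K_r=K$ for almost all $r$. Finally, (\ref{eq:cyl}) reduces to $\chi(g_1\eta)\chi(g_2\eta)=\chi(g_3\eta)$, and $K$ is stable by Lemma \ref{lem:stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gen}]
Sufficiency follows from (\ref{eq:poisson}) and (\ref{eq:rho}). For necessity, adopt the normalization of Lemma \ref{lem:poly} and let $\nu$ be the distribution of $\delta$ under $\mu\otimes\mu$. The integral $\int z_iz_j\,d\nu=\mathrm{tr}(E_iE_j)$ equals $N_j$ if $i=j$ and zero otherwise. By Lemma \ref{lem:beta}, $z_j/N_j$ is thus the Jacobi polynomial that equals one at $u=0$, and its squared norm is $1/N_j$. Put $e=a+b-1$ and denote rising factorials by $(\cdot)_j$. The classical formulas \citep[(4.21.2) and (4.3.3)]{Szego1975} give, for $j\geq1$,
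\begin{align}
z_j(u)=N_j\sum_{k=0}^j\frac{(-j)_k(j+e)_k}{(a)_k\,k!}\Big(\frac u{u^*}\Big)^k,\qquad N_j=\frac{(2j+e)\Gamma(j+e)(a)_j}{\Gamma(e+1)\,j!\,(b)_j}.\label{eq:jacobi}
\end{align}
For $k\geq1$, let $r_k$ be the coefficient of $u^k$ in $z_{k+1}$ divided by the coefficient of $u^k$ in $z_k$. By (\ref{eq:jacobi}),
\begin{align}
r_k=\frac{N_{k+1}}{N_k}\,\frac{(k+1)(2k+e)}{k+e}=\frac{(2k+a+b+1)(k+a)}{k+b}.\label{eq:rk}
\end{align}

Fix $v\in(0,1)$ and expand $z_j(vu)$ in the orthogonal system $(z_i)$. The coefficient of $z_k$ is zero if $j<k$, $v^k$ if $j=k$, and $r_kv^k(1-v)$ if $j=k+1$. Extracting this coefficient from both sides of (\ref{eq:dil}) yields, as $\rho\to0$,
\[
\frac{A(\rho)}{A(\rho_v)}\Big(\frac{\rho_v}{v\rho}\Big)^k=1+r_k(1-v)\rho+\mathcal{O}(\rho^2).
\]
The logarithm of the left side is affine in $k$. Taking second differences gives $r_{k+2}-2r_{k+1}+r_k=0$. Hence the rational function (\ref{eq:rk}) is affine, and its numerator vanishes at $k=-b$:
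\[
(a-b+1)(a-b)=0.
\]
Since $b\leq a$, it follows that $a=b$ and $u^*=2$. Then $q+1=N_1=2a+1$, so $a=b=q/2$, and (\ref{eq:jacobi}) becomes $z_j(u)=d_jG_j(1-u)$.

In particular, $\iint G_j(\bx^T\by)\,\mu(d\bx)\mu(d\by)=0$ for $j\geq1$. By the addition formula, this double integral is a positive multiple of the sum of the squares of the $\mu$-integrals of an orthonormal basis of harmonics of degree $j$. All these integrals vanish, so $\mu$ is uniform and its support $\X$ is the whole of $\Omega_q$.

Finally, (\ref{eq:gen}) and (\ref{eq:poisson}) show that $L(r)=(1+c_\rho r)^{-\frac{q+1}2}$ on $[0,2\kappa(\rho)]$, for some $c_\rho>0$. These intervals are nested and exhaust $[0,\infty)$, so $c_\rho$ does not depend on $\rho$. Undoing the normalization completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mise}]
Since $\cosh s=1+h^2$, the kernel $L^{[k]}_h$ is proportional to $(\cosh s-t)^{-\frac{q+1}2-k}$, where $t=\bx^T\by$. By (\ref{eq:poisson}),
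\[
(\cosh s-t)^{-\frac{q+1}2}=2^{\frac{q-1}2}\sum_{l=0}^\infty d_l\frac{e^{-s(l+\frac{q-1}2)}}{\sinh s}G_l(t).
\]
Differentiating $k$ times with respect to $\cosh s$ and normalizing gives $a_l(h)=\rho^lQ(l)$. Let $T$ be the operator with kernel $LK_{h,g}$. Expanding the square in the definition of the MISE,
\[
\mise{\hat f_{h,g}}=\frac{\|L^{[k]}_h\|_2^2}{2\pi^{\frac12}gn}+(1-n^{-1})\langle T^2f,f\rangle-2\langle Tf,f\rangle+\langle f,f\rangle.
\]
The contribution of the components $i$ and $j$ to $\langle T^af,f\rangle$ is $p_ip_j$ times two factors. The linear one is the normal density in the statement. The directional one is
\[
\frac1{\omega_q}\sum_{l=0}^\infty d_lQ(l)^a(\rho^a\rho_i\rho_j)^lG_l(\bmu_i^T\bmu_j)=P_a\big(\bmu_i^T\bmu_j;\rho^a\rho_i\rho_j\big).
\]
In the same way, (\ref{eq:pars}) gives $\|L_h^{[k]}\|_2^2=P_2(1;\rho^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
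Let $S_l(\eta)$ be the squared norm of the component of degree $l$ of the unitary Fourier transform of $f$ in $z$. Consider a product kernel whose linear factor $K$ has characteristic function $\chi$. The integrated squared bias and the integrated variance are, respectively,
\[
\sum_{l=0}^\infty\int_\R\big(1-a_l(h)\chi(g\eta)\big)^2S_l(\eta)\,d\eta\qquad\text{and}\qquad\frac{\|L_h\|_2^2\|K\|_2^2}{ng}-\frac{\|Tf\|_2^2}n,
\]
where $\|Tf\|_2\leq\|f\|_2$.

For a closed kernel, Theorem \ref{th:dirlin} gives $a_l(h)=\rho^l$ and $\chi(\eta)=e^{-c|\eta|^\alpha}$ with $\alpha\leq2$. For $l\geq1$, the factor $1-\rho^l\chi(g\eta)$ is at least $1-\rho$, and also at least $\min(g,1)^2(1-\chi(\eta))$. By hypothesis, some $S_l$ with $l\geq1$ is not null. Hence, if the MISE equals $\varepsilon^2$ with $\varepsilon$ small enough, then $1-\rho\leq C\varepsilon$ and $g\leq C\varepsilon^{1/2}$. Here and below the constants do not depend on $n$. Since $\|L_h\|_2^2=(1+\rho^2)/(\omega_q(1-\rho^2)^q)$, the variance yields
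\[
n\varepsilon^2+\|f\|_2^2\geq c'\varepsilon^{-q-\frac12}.
\]
For small $\varepsilon$ this implies $\varepsilon^{q+\frac52}\geq c'/(2n)$, which is the lower bound.

For the upper bounds, note that $0\leq1-a_l(h)e^{-g^2\eta^2/2}\leq1-a_l(h)+g^2\eta^2$, that the variance is $\mathcal{O}((nh^qg)^{-1})$, and that $\sum_l\int(l^4+\eta^4)S_l(\eta)\,d\eta<\infty$. If $k=0$, then $1-a_l(h)\leq\sqrt2\,lh$, and it suffices to take $h=g^2$ and $g=n^{-1/(2q+5)}$. If $k\geq1$, then $rL^{[k]}(r)$ satisfies \textbf{D}, so Lemma \ref{lem:flat} and (\ref{eq:pi}) give $1-a_l(h)\leq l^2(1-a_1(h))=\mathcal{O}(l^2h^2)$. It then suffices to take $h=g=n^{-1/(q+5)}$.
\end{proof}

\section{Proofs of the technical lemmas}
\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
For $q\geq2$, $|\pi_h|\leq|\pi_0|$ and dominated convergence applies. For $q=1$, put $R=2h^{-2}$. Dominated convergence applies on $[0,R/2]$, while on $[R/2,R)$ one has $|\pi_h(r)|\leq2|L(r)|(R-r)^{-\frac12}$. The integral of this bound over $[R-\varepsilon,R]$ is $\mathcal{O}(\varepsilon^{1/2})$. Its integral over $[R/2,R-\varepsilon]$ tends to zero by H\"older's inequality, because the exponent conjugate to $p$ exceeds two. Thus $\pi_h\to\pi_0$ in $\mathcal{L}_1$, and the bounds for the norms follow from (\ref{eq:pi}) and the boundedness of $L$.

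By Laplace's formula, $G_l(t)=\mathbb{E}\big[(t+i\sqrt{1-t^2}\,\xi_1)^l\big]$, with $\bxi$ uniform on $\Omega_{q-1}$. If $h\to0$ and $lh\to s<\infty$, then $G_l(1-h^2r)\to\mathbb{E}\big[e^{is\sqrt{2r}\xi_1}\big]$. By (\ref{eq:pi}), bounded convergence and polar coordinates in $\R^q$, $a_l(h)\to\varphi(s)$. As this holds along every such sequence, the convergence is uniform for bounded $lh$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
This is the classical argument for stable laws, repeated because $\varphi$ need not be positive definite. The case $\theta=1$ shows that $\varphi\geq0$. If $\varphi$ had a first zero, that case would force $\tau=1$ and $\varphi^2=\varphi$, contradicting continuity. So $\Psi=-\log\varphi$ is continuous, with $\Psi(0)=0$ and $\Psi(\infty)=\infty$.

The numbers $\tau>0$ such that $\Psi(\tau\,\cdot)=m(\tau)\Psi$ for some $m(\tau)>0$ form a closed subgroup of $(0,\infty)$, on which $m$ is a continuous homomorphism. By induction from the hypothesis, the range of $m$ contains all positive integers. The subgroup is therefore not cyclic, so it equals $(0,\infty)$. Hence $m(\tau)=\tau^\alpha$ and $\Psi(s)=\Psi(1)s^\alpha$, with $\Psi(1)>0$ and $\alpha>0$.
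\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
All integrals in $\zeta$ are taken over the line $\mathrm{Re}\,\zeta=\frac12$. By Mellin inversion,
\[
e^{-s^\alpha}=\frac1{2\pi i}\int M(\zeta)s^{-\zeta}\,d\zeta,\qquad M(\zeta)=\frac{\Gamma(\zeta/\alpha)}\alpha,
\]
and $M$ decays exponentially along the line. Let $H(\zeta)=2^\zeta\pi^{\frac q2}\Gamma\big(\frac\zeta2\big)/\Gamma\big(\frac{q-\zeta}2\big)$, whose reciprocal grows at most polynomially.

Two classical formulas for Riesz kernels hold for $0<\mathrm{Re}\,\zeta<q$. On $\R^q$, the Fourier transform of $\|\bv\|^{\zeta-q}$ is $H(\zeta)\|\bxi\|^{-\zeta}$, in the sense of distributions \citep[Chapter IV, Section 4]{Stein1971}. On the sphere,
\[
\int_{\Omega_q}\|\bx-\by\|^{\zeta-q}G_l(\bx^T\by)\,\omega_q(d\bx)=H(\zeta)R_B(\zeta),\qquad R_B(\zeta)=\frac{\Gamma\big(B+\frac{1-\zeta}2\big)}{\Gamma\big(B+\frac{1+\zeta}2\big)},
\]
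as follows from Rodrigues' formula and $l$ integrations by parts (see also \citealp{Beckner1993}).

By the first formula and uniqueness of Fourier transforms,
\[
K_L(\bv)=\frac1{2\pi i}\int M(\zeta)H(\zeta)^{-1}\|\bv\|^{\zeta-q}\,d\zeta.
\]
Since $1-\bx^T\by=\|\bx-\by\|^2/2$, the kernel $L_h$ is a positive multiple of this expression evaluated at $\|\bv\|=\|\bx-\by\|/h$. The second formula and Fubini's theorem give, for small $h$,
\begin{align}
a_l(h)=\frac{e^{b(h)}}{2\pi i}\int M(\zeta)h^{-\zeta}R_B(\zeta)\,d\zeta,\qquad e^{b(h)}=\frac{\int\pi_0}{\int\pi_h}.\label{eq:mb}
\end{align}

Stirling's series reads $\log\Gamma(w+\frac12)=w\log w-w+\frac12\log2\pi-\frac1{24w}+\mathcal{O}(|w|^{-3})$. Using it at $w=B\mp\zeta/2$ gives, uniformly for $|\zeta|\leq\log^2B$,
\[
R_B(\zeta)=B^{-\zeta}\Big(1+\frac{\zeta^3-\zeta}{24B^2}+\mathcal{O}(B^{-3})\Big).
\]
On the whole line, $|R_B(\zeta)|=|\Gamma(w-\frac12)/\Gamma(w)|$ with $w=B+\frac{1+\zeta}2$. By the beta integral, this is at most $\Gamma(B+\frac14)/\Gamma(B+\frac34)$, which is bounded. Since $B$ is of exact order $h^{-1}$ and $M$ decays exponentially, the range $|\zeta|>\log^2B$ contributes $\mathcal{O}(h^3)$, both to the integral in (\ref{eq:mb}) and to the integral of the approximation. Therefore, with $\partial=s\frac d{ds}$,
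\[
e^{-b(h)}a_l(h)=e^{-s^\alpha}+\frac{(\partial-\partial^3)e^{-s^\alpha}}{24B^2}+\mathcal{O}(h^3).
\]
It remains to insert $\partial e^{-s^\alpha}=-\alpha s^\alpha e^{-s^\alpha}$ and $\partial^3e^{-s^\alpha}=-\alpha^3(s^\alpha-3s^{2\alpha}+s^{3\alpha})e^{-s^\alpha}$, and to take logarithms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:semi}]
Write $\kappa=h^{-2}$ and $m_\kappa(y)=\int L(\kappa\delta(w,y))\,\mu(dw)>0$. Let $T_\kappa$ be the operator with kernel $L_h$, and let $T_0=\Pi$ be the projection onto the constants.

The first step is to show that $m_\kappa$ is constant. The Markov kernel $L_h$ is continuous and positive near the diagonal. As $\X$ is compact and connected and $\mu$ has full support, some convolution power of $L_h$ is positive everywhere. Also, $T_\kappa m_\kappa=m_\kappa$. By Doeblin's theorem, the $k$-th power converges to $m_\kappa(x)/\int m_\kappa\,d\mu$ in $\mathcal{L}_1$, uniformly in $y$, and hence uniformly in $(x,y)$ after one more convolution. By closure, this power equals $L(\kappa_k\delta(x,y))/m_{\kappa_k}(y)$ for some $\kappa_k$. Dividing by its value at $(y,y)$,
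\[
L(\kappa_k\delta(x,y))\to m_\kappa(x)/m_\kappa(y).
\]
The left side is symmetric in $x$ and $y$, so $m_\kappa$ is constant.

Thus $T_\kappa$ is a compact self-adjoint contraction, and $\|T_\kappa-\Pi\|^k=\|T_\kappa^k-\Pi\|\to0$ shows that $\|T_\kappa-\Pi\|<1$. The map $\kappa\mapsto T_\kappa$ is norm continuous on $[0,\infty)$. By \textbf{M2}, $T_\kappa\to I$ strongly as $\kappa\to\infty$. Consequently, for any sequence $\kappa_k$,
\begin{align}
\kappa_k\to\infty\quad\text{if and only if}\quad\|T_{\kappa_k}-\Pi\|\to1.\label{eq:proper}
\end{align}

The second step is to construct a semigroup inside the family. For large integers $k$, write $\|T_k^2-\Pi\|=e^{-t_k}$, so that $0<t_k\to0$. For $s>0$, the operator $T_k^{2\lceil s/t_k\rceil}$ is positive semidefinite, it belongs to the family by closure, and its distance to $\Pi$ tends to $e^{-s}$. By (\ref{eq:proper}) and a diagonal argument, there is a subsequence along which it converges in norm to a member $U_s$ of the family, for every rational $s>0$. Since $T_k\to I$ strongly, $U_sU_{s'}=U_{s+s'}$. Since $\|U_s-\Pi\|=e^{-s}$, (\ref{eq:proper}) shows that $U_s\to I$ strongly as $s\to0$.

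Simultaneous diagonalization of these commuting compact operators now gives $U_s=\sum_je^{-\lambda_js}E_j$. The projections $E_j$ have finite rank and add up to $I$, with $E_0=\Pi$, $\lambda_0=0$ and $\lambda_1=1$. There are infinitely many of them because $\X$ is infinite. This formula defines $U_s$ for all real $s>0$, and $U_s$ still belongs to the family, by norm continuity and (\ref{eq:proper}).

Write $U_s=T_{\kappa(\rho)}$, with $\rho=e^{-s}$. The value $\kappa(\rho)$ is unique. Indeed, if $T_\kappa=T_{\kappa'}$ with $\kappa<\kappa'$, then $L(\kappa'u)=L(\kappa'u(\kappa/\kappa')^k)\to1$ for all $u\in[0,u^*]$, so $T_{\kappa'}=\Pi$. Uniqueness and (\ref{eq:proper}) make $\kappa(\rho)$ continuous. It is injective and tends to infinity as $\rho\to1$. Hence it is an increasing homeomorphism onto some interval $(\kappa_0,\infty)$, with $T_{\kappa_0}=\Pi$.

By Mercer's theorem, the kernel of $U_s$ is the absolutely and uniformly convergent series $\sum_j\rho^{\lambda_j}Z_j(x,y)$, where $Z_j$ is the continuous kernel of $E_j$. For every $\rho$, the sum depends on $(x,y)$ only through $\delta(x,y)$. Letting $\rho\to0$ shows successively that the same is true of each $Z_j$. So $Z_j=z_j(\delta)$, and $z_j$ is continuous because $\X\times\X$ is compact. Taking traces gives $z_j(0)=N_j$, and the Cauchy--Schwarz inequality gives $|z_j|\leq N_j$. This proves (\ref{eq:gen}), and hence (\ref{eq:first}).

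Finally, suppose that $\kappa_0>0$. Then $L=1$ on $[0,\kappa_0u^*]$, and (\ref{eq:first}) gives $\psi(u)=0$ for every $u<u^*$. This is a contradiction, so $\kappa_0=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Choose $u_0$ with $\psi(u_0)>0$. Since $L(\kappa(\rho)vu)=L(\kappa(\rho_v)u)$, equation (\ref{eq:first}) shows that $m(v)=\lim_{\rho\to0}\rho_v/\rho$ exists and equals $\psi(vu_0)/\psi(u_0)$, and that $\psi(vu)=m(v)\psi(u)$ for all $u$. Thus $m$ is continuous and multiplicative on $(0,1]$, with $m(1)=1$ and $m(0+)=0$. It follows that $m(v)=v^\gamma$ for some $\gamma>0$, and that $\psi$ is a positive multiple of $u^\gamma$.

Replace $\delta$ by $\psi(\delta)/N_1$ and $L(r)$ by $L(r^{1/\gamma})$. Then $z_1(u)=N_1(1-u)$ and $\rho_v/\rho\to v$. As in the spherical case of \cite{Carron2019}, the space is embedded by its first eigenspace. If $e_1,\ldots,e_{N_1}$ is an orthonormal basis of the range of $E_1$, the continuous map $\Phi=N_1^{-1/2}(e_1,\ldots,e_{N_1})^T$ satisfies $\Phi(x)^T\Phi(y)=1-\delta(x,y)$. It is injective, and hence a homeomorphism onto a subset of $\Omega_q$. As $\X$ is infinite, $q\geq1$.

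Let $W_j=\mathrm{span}\{z_0,\ldots,z_j\}\subset\mathcal{C}[0,u^*]$, which has dimension $j+1$, and let $\mathcal{D}_vp(u)=p(vu)$. It is claimed that $\mathcal{D}_vz_j-v^{\lambda_j}z_j\in W_{j-1}$, with $W_{-1}=\{0\}$. If this holds for the smaller indices, their terms vanish when (\ref{eq:dil}) is reduced modulo the closed subspace $W_{j-1}$. Dividing by $\rho^{\lambda_j}$ and letting $\rho\to0$ then proves the claim for $j$.

Hence the commuting operators $\mathcal{D}_v$ are triangular on $W_j$, with diagonal entries $v^{\lambda_0},\ldots,v^{\lambda_j}$. The eigenvalue $2^{-\lambda_j}$ of $\mathcal{D}_{1/2}$ is simple. Its eigenvector $p\in z_j+W_{j-1}$ therefore satisfies $p(vu)=v^{\lambda_j}p(u)$ for all $v$, and is a multiple of $u^{\lambda_j}$. Consequently,
\begin{align}
W_j=\mathrm{span}\{1,u^{\lambda_1},\ldots,u^{\lambda_j}\}.\label{eq:span}
\end{align}

Each $\lambda_j$ is an integer. Indeed, by (\ref{eq:span}), the kernel $\|\bx-\by\|^{2\lambda_j}=(2\delta)^{\lambda_j}$ has finite rank on $\X$. If $\lambda_j$ were not an integer, Lemma \ref{lem:known}(ii) would show that its matrix at $N$ distinct points of $\X$ has rank at least $N$ minus a constant, for every $N$.

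Next, $\sum_{j\geq1}\lambda_j^{-1}=\infty$. Otherwise, Lemma \ref{lem:known}(i) provides a bounded linear functional $\Lambda$ on $\mathcal{C}[0,u^*]$ with $\Lambda(u)=1$ and $\Lambda(u^{\lambda_j})=0$ for $j\neq1$. On the closure $W$ of $\bigcup_jW_j$, one has $\Lambda\mathcal{D}_v=v\Lambda$. By (\ref{eq:gen}), all the functions $L(\kappa\,\cdot)$, $\kappa>0$, lie in $W$ and are bounded by one. So $\Lambda(L(\kappa\,\cdot))$ is both bounded and proportional to $\kappa$, and must be zero. Applying $\Lambda$ to (\ref{eq:first}) gives $N_1=0$, which is absurd.

By Lemma \ref{lem:known}(i), $W=\mathcal{C}[0,u^*]$. For a positive integer $k$, the operator with kernel $\delta^k=(1-\bx^T\by)^k$ is thus a norm limit of linear combinations of the $E_j$, and acts as a scalar on the range of each of them. It has finite rank, so only finitely many of these scalars are nonzero. Hence $u^k$ lies in some $W_j$ and, by (\ref{eq:span}), $k$ is one of the exponents. Therefore $\lambda_j=j$, and $z_j$ has degree $j$.
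\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
The idea of deriving a differential equation from a product formula is taken from \cite{Connett1990}. Let $p_j=z_j/N_j$ and $\sigma_j=-p_j'(0)$. Then $\sigma_0=0$, $\sigma_1=1$, and $\sigma_j\geq0$ because $p_j\leq p_j(0)=1$. Define a linear operator on polynomials by $\mathcal{A}p_j=-\sigma_jp_j$. It does not raise degrees.

Fix $\bx,\bw\in\X$ and put $u=\delta(\bx,\bw)$. Let $\mathbb{E}_\varepsilon$ denote the expectation when $\by$ has a $\mu$-density proportional to $(\varepsilon-\delta(\bx,\by))_+$. As $\bx$ is not isolated, $e_\varepsilon=\mathbb{E}_\varepsilon[\delta(\bx,\by)]>0$. By Weierstrass' theorem, the operator with kernel $(\varepsilon-\delta)_+$ acts as a scalar on the range of each $E_j$, and that range contains $p_j(\delta(\cdot,\bw))$. Identifying the scalar from the case $\bw=\bx$ gives
\[
\mathbb{E}_\varepsilon\big[p_j(\delta(\by,\bw))\big]=\mathbb{E}_\varepsilon\big[p_j(\delta(\bx,\by))\big]\,p_j(u)=\big(1-\sigma_je_\varepsilon+o(e_\varepsilon)\big)p_j(u).
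\]
Let $\Delta=\delta(\by,\bw)-u=(\bx-\by)^T\bw$. By linearity, every polynomial $p$ satisfies
\[
\mathcal{A}p(u)=\lim_{\varepsilon\to0}e_\varepsilon^{-1}\,\mathbb{E}_\varepsilon\big[p(u+\Delta)-p(u)\big].
\]

Since $\Delta^2\leq2\delta(\bx,\by)\leq2\varepsilon$, the moments of $\Delta$ of order three or more are $o(e_\varepsilon)$. Taylor's formula then gives $\mathcal{A}p=\xi_2p''+\xi_1p'$ on $[0,u^*]$. Here $\xi_1=\mathcal{A}u=1-u$, and $\xi_2=\frac12\mathcal{A}u^2-u\mathcal{A}u$ is a polynomial of degree at most two. When $\bw=\bx$, $\Delta=\delta(\bx,\by)$ and $\mathbb{E}_\varepsilon[\Delta^2]\leq\varepsilon e_\varepsilon$, so $\xi_2(0)=0$. Writing $\xi_2=u(\beta_0-\beta_1u)$,
\begin{align}
\mathcal{A}u^k=k\big(1+(k-1)\beta_0\big)u^{k-1}-k\big(1+(k-1)\beta_1\big)u^k.\label{eq:ode}
\end{align}
Comparing leading coefficients shows that $\sigma_k=k(1+(k-1)\beta_1)$, and hence that $\beta_1\geq0$.

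Let $\nu$ be the distribution of $\delta$ under $\mu\otimes\mu$, with moments $M_k$. Since $\int p_j\,d\nu=0$ for $j\geq1$, $\int\mathcal{A}p\,d\nu=0$ for every polynomial $p$. By (\ref{eq:ode}),
\[
\frac{M_k}{M_{k-1}}=\frac{1+(k-1)\beta_0}{1+(k-1)\beta_1}.
\]
The support of $\nu$ is $[0,u^*]$, so this ratio tends to $u^*$. Moreover, $u^*>M_1=1$, and $u^*\leq2$ because $\X\subset\Omega_q$. Hence $\beta_1>0$ and $\beta_0=u^*\beta_1$. Put $a=1/\beta_0$ and $b=1/\beta_1-a$. Then $u^*=(a+b)/a$, $0<b\leq a$, and $M_k=(u^*)^k(a)_k/(a+b)_k$. Thus $\delta/u^*$ has the moments of the $\mathrm{Beta}(a,b)$ distribution, and these determine it.
\end{proof}

\end{document}
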